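# Minimax Rates of Bandwidth Selection and Bias Estimation for High-dimensional Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothed decorrelated score test of Feng, Duan, Ning and Zhao estimates two quantities: the constant in its smoothing bias, and the bandwidth that minimizes its mean squared error. We determine how accurately this can be done. Let the kernel have order $\ell$, the conditional density have Hölder smoothness $m=\ell+r$, and the threshold and decorrelation vectors have sparsities $s$ and $s'$ in dimension $d\ge n$. We assume sub-Gaussian covariates, quadratic growth of the risk, bias and variance constants bounded away from zero, and that $(s\vee s')\log d/n$ is below a small constant. We construct estimators whose error, measured in relative terms for the bandwidth, is at most of order
$$n^{-\frac r{2m+1}}+\Big(\frac{s\log d}n\Big)^{\frac{mr}{2m+1}}+\Big(\frac{(s\vee s')\log d}n\Big)^{\frac{m+r-1}{2m+1}}.$$
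For equal class weights and $s\vee s'\le d^\nu$ with $\nu<1/2$, we prove a matching lower bound, which holds already in the binary response model with known design. In that range we obtain necessary and sufficient sparsity conditions for consistent selection and for selection at the fixed-dimensional rate.

**Key Words:** bandwidth selection; decorrelated score; minimax lower bound; nonregular model.

## 1 Introduction

### 1.1 Motivation: Tuning a Test for Individualized Thresholds

The individualized minimal clinically important difference is the amount by which a patient's score must change before that patient regards the change as an improvement. Feng, Duan, Ning and Zhao (2024), hereafter FDNZ, model it as a linear function of a high-dimensional clinical profile and test its coefficients. Their loss is discontinuous, so their score is smoothed by a kernel. Smoothing brings a bias, which they estimate and subtract, and a bandwidth, which they choose from the data. These two steps separate their test from decorrelated score tests in regular models. We ask how accurately either step can be carried out by any method.

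### 1.2 Problem Formulation

We observe $n$ independent copies of $(X,Y,Z)\in\mathbb R\times\{-1,1\}\times\mathbb R^d$. The class weights $w(\pm1)>0$ are known, and we scale them so that the larger equals one. The threshold vector $\beta^*=(\theta^*,\gamma^{*T})^T$ minimizes
$$R(\beta)=E\big[w(Y)\,1\{Y(X-\beta^TZ)<0\}\big].$$
Write $H(\beta)=\nabla^2R(\beta)$ and $H^*=H(\beta^*)$. The decorrelation vector is $\omega^*=(H^*_{\gamma\gamma})^{-1}H^*_{\gamma\theta}$, and $v^*=(1,-\omega^{*T})^T$.

Let $K$ be a bounded, symmetric, compactly supported kernel of order $\ell\ge2$, so that $\ell$ is even. With $\tilde Y=w(Y)Y$, the smoothed decorrelated score at the true parameters is the sample mean of
$$\tilde Y\,(v^{*T}Z)\,\delta^{-1}K\{(X-\beta^{*T}Z)/\delta\}.$$
If $B(\delta)$ and $V(\delta)$ are the first two moments of this variable, the mean squared error of the score is
$$M(\delta)=n^{-1}V(\delta)+(1-n^{-1})B(\delta)^2 .$$
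Under our assumptions, $B(\delta)\sim\mu^*\delta^\ell$ and $V(\delta)\sim\sigma^{*2}/\delta$ as $\delta\to0$. Our targets are the bias constant $\mu^*$ and the optimal bandwidth $\delta^*$, defined as the smallest minimizer of $M$ on $(0,1/\log n]$.

### 1.3 From Consistency to Optimality

FDNZ estimate $\delta^*$ by double smoothing (Härdle, Hall and Marron, 1992), with estimates of $\beta^*$ and $v^*$ plugged in. Suppose the density has $r$ derivatives beyond $\ell$, and that the covariates and $\|v^*\|_1$ are bounded. Their Theorem S2 and the remark after it bound the relative error by
$$\Big(\frac{\log d}n\Big)^{\frac r{2\ell+2r+1}}+s^{\frac{4\ell+1}{2\ell+1}}\Big(\frac{\log^2d}n\Big)^{\frac\ell{2\ell+1}}+s'\Big(\frac{\log d}n\Big)^{\frac{\ell-1}{2\ell+1}}.\tag{1.1}$$
They observe that this rate stops improving once $r$ is large, because the nuisance errors take over. We know of no sharper upper bound, and no lower bound, for this problem.

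In density estimation, the limits of bandwidth selection were studied by Hall and Marron (1991) and by Hall, Sheather, Jones and Marron (1991). Here $\mu^*$ is an $\ell$th derivative at a point, so the fixed-dimensional benchmark is the rate $n^{-r/(2\ell+2r+1)}$ of Stone (1980). For high-dimensional thresholds, Mukherjee, Banerjee and Ritov (2021) and Feng, Ning and Zhao (2022) give minimax results for the vector $\beta^*$. Lower bounds for scalar functionals are available in sparse linear regression (Cai and Guo, 2017; Xie and Huang, 2026). The functional $\mu^*$ is a derivative along an unknown hyperplane, weighted by an unknown direction, and these results do not cover it.

### 1.4 Our Contributions

Put $m=\ell+r$, where $r>0$ is real, and
$$\psi_n=n^{-\frac r{2m+1}}+\Big(\frac{s\log d}n\Big)^{\frac{mr}{2m+1}}+\Big(\frac{(s\vee s')\log d}n\Big)^{\frac{m+r-1}{2m+1}}.\tag{1.2}$$
We work under Assumptions 1–4 below, with $d\ge n$ and $(s\vee s')\log d/n$ small. Theorem 1 attains the rate $\psi_n$ for both targets. Theorem 2 shows that it cannot be improved when the weights are equal and $s\vee s'\le d^\nu$ for some $\nu<1/2$. In that setting, for $\ell=r=2$ and ignoring logarithms, the comparison with (1.1) is as follows.

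| | Bound (1.1) | Minimax rate |
|---|---|---|
| Best rate | $n^{-1/5}$ | $n^{-2/9}$ |
| Attained when | $s\lesssim n^{1/9}$, $s'\lesssim1$ | $s\vee s'\lesssim n^{3/5}$ |
| Consistent when | $s\ll n^{2/9}$, $s'\ll n^{1/5}$ | $s\vee s'\ll n$ |

The saturation in (1.1) is therefore not intrinsic. If $(s\vee s')\log d\le\sqrt n$, the first term of $\psi_n$ dominates for every $r$, and its exponent tends to $1/2$ as $r$ grows.

Theorem 3 concerns $r$ in a bounded interval $[1,\bar r]$. It gives one selector that knows none of $r,s,s'$ and comes within a factor $\log\log n$ of the fixed-dimensional rate, with probability tending to one, whenever the first term of (1.2) is the largest.

The upper bound decorrelates the bias functional itself, in the sense of Ning and Liu (2017). The directions needed for this are dense. As in Javanmard and Montanari (2014), we ask only that they solve their equations approximately in the sup norm; see also Liang and Tan (2025) on dense loadings. We solve the population equations by combining the approachability argument of Blackwell (1956), multiplicative weights (Freund and Schapire, 1997) and the influence function of Catoni (2012).

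The lower bound uses sparse mixtures, as in Cai and Guo (2017). Two of its constructions perturb two nuisance components along the same hidden direction, an idea found in Robins et al. (2009).

### 1.5 Paper Structure and Notation

Section 2 describes the estimators, Section 3 gives the bounds, and Section 4 treats unknown smoothness and sparsity. The proofs are in the Supplement that follows the references.

We write $\|\cdot\|$ for the Euclidean or operator norm. For a vector $x$, $\|x\|_{(k)}$ is the Euclidean norm of its $k$ largest entries in absolute value, and $x_{-1}$ omits the first entry. The norm $\|f\|_{C^m}$ is the maximum of the sup norms of $f^{(j)}$, $0\le j<m$, and the Hölder constant of exponent $m-j$ of the highest of these derivatives. We use the scales
$$\delta_n=n^{-\frac1{2\ell+1}},\qquad h_0=n^{-\frac1{2m+1}},\qquad h_k=(k\log d/n)^{\frac1{2m+1}}\quad(k\ge1).$$
Thus $\psi_n=h_0^r+h_s^{mr}+h_{s\vee s'}^{m+r-1}$. Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, do not depend on $n,d,s,s'$ or on the distribution.

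## 2 Methodology

### 2.1 Review of the Mean Squared Error Expansion

Let $f(x\mid y,z)$ be the conditional density of $X$. For $p=1,2$, define
$$g_p(x,z)=\sum_{y=\pm1}\{w(y)y\}^pf(x\mid y,z)P(Y=y\mid Z=z).$$
All derivatives of $g_p$ are taken in $x$. Then $\nabla R(\beta)=E[Zg_1(\beta^TZ,Z)]$ and $H(\beta)=E[ZZ^Tg_1'(\beta^TZ,Z)]$. Put
$$T_{p,j}(\beta,v)=E\big[(v^TZ)^pg_p^{(j)}(\beta^TZ,Z)\big],\qquad T^*_{p,j}=T_{p,j}(\beta^*,v^*),\qquad K_{p,j}=\int\frac{x^j}{j!}K(x)^pdx .$$
In this notation, $\mu^*=K_{1,\ell}T^*_{1,\ell}$ and $\sigma^{*2}=K_{2,0}T^*_{2,0}$.

For large $r$, these two constants do not determine $\delta^*$ accurately enough. Following Hall et al. (1991), we keep the higher-order terms. Let $t^*$ be the vector with entries
$$t^*_{1,j}=\delta_n^{j-\ell}T^*_{1,j}\quad(\ell\le j<m),\qquad t^*_{2,j}=\delta_n^jT^*_{2,j}\quad(0\le j<m).\tag{2.1}$$
Taylor expansion approximates $\delta_n^{-2\ell}M(\tau\delta_n)$ by $Q(\tau,t^*)$, where
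$$Q(\tau,t)=\sum_{0\le j<m}K_{2,j}t_{2,j}\tau^{j-1}+\Big(\sum_{\ell\le j<m}K_{1,j}t_{1,j}\tau^j\Big)^2 .$$
Let $\Xi(t)$ be the smallest minimizer of $Q(\cdot,t)$ over a fixed compact interval $I\subset(0,\infty)$, specified in Section S1.1. It remains to estimate the finitely many coefficients in (2.1).

### 2.2 Decorrelated Estimation of the Coefficients

Fix $(p,j)$. For $u,\lambda\in\mathbb R^d$ with $u_1=0$, consider
$$\mathcal L(\beta,v)=T_{p,j}(\beta,v)-u^TH(\beta)v-\lambda^T\nabla R(\beta).\tag{2.2}$$
Since $(H^*v^*)_{-1}=0$ and $\nabla R(\beta^*)=0$, we have $\mathcal L(\beta^*,v^*)=T^*_{p,j}$ for every such $u$ and $\lambda$. The multipliers therefore need not estimate anything. They need only be bounded and make the gradient of $\mathcal L$ small in sparse directions. The gradient in $v$ does not involve $\lambda$, so we choose $u$ first and $\lambda$ second.

Both choices have the same form. We observe independent copies $(a_i,A_i)$, $i\le N$, of a random vector and a random matrix with means $a$ and $A$. We seek a bounded $\bar u$ with $\|a-A\bar u\|_\infty$ small, although $A^{-1}a$ may be dense.

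**Calibration algorithm.** The inputs are a radius $\rho$ and a noise level $\varsigma$. Set $\alpha=\{\log d/(N\varsigma^2)\}^{1/2}$ and $\chi(x)=1+x+x^2/2$, and let $\pi_0^+$ and $\pi_0^-$ be vectors of ones. For $i=1,\dots,N$, compute
$$q_i=\pi^+_{i-1}-\pi^-_{i-1},\qquad u^{(i)}=\rho\,\frac{q_i}{\|q_i\|},\qquad \pi^\pm_{i,l}=\pi^\pm_{i-1,l}\,\chi\big\{\pm\alpha(a_i-A_iu^{(i)})_l\big\},$$
with $u^{(i)}=0$ if $q_i=0$. Return $\bar u=N^{-1}\sum_iu^{(i)}$.

### 2.3 Detailed Implementation

Let $J$ be a smooth, compactly supported function that integrates to one and has vanishing moments of orders $1,\dots,\lceil m\rceil$. A single-observation proxy for $g_p^{(j)}(\beta^TZ,Z)$ is
$$D^h_{p,j}(\beta)=\tilde Y^p(-1)^jh^{-j-1}J^{(j)}\{(X-\beta^TZ)/h\}.$$
Split the sample into six folds of size $\lfloor n/6\rfloor$, one for each step below.

1. Let $\tilde\beta$ minimize the empirical version of $R$ over $s$-sparse vectors.
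2. Let $\hat G$ and $\hat H$ be the averages of $ZD^{h_s}_{1,0}(\tilde\beta)$ and $ZZ^TD^{h_s}_{1,1}(\tilde\beta)$. Let $\hat\beta$ minimize $\hat G^T(\beta-\tilde\beta)+\frac12(\beta-\tilde\beta)^T\hat H(\beta-\tilde\beta)$ over $s$-sparse vectors. From here on, every $D$ is evaluated at $\hat\beta$.
3. Let $\check H$ be the average of $ZZ^TD^{h_{s'}}_{1,1}$. Let $\hat v$ minimize $\frac12v^T\check Hv$ subject to $v_1=1$ and $\|v_{-1}\|_0\le s'$.
4. Set $u_1=0$, and obtain $u_{-1}$ by calibration, with $h=h_{s'}$ and
$$a_i=p(\hat v^TZ)^{p-1}Z_{-1}D^h_{p,j},\qquad A_i=Z_{-1}Z_{-1}^TD^h_{1,1}.$$
5. If $j+1\ge m$, set $\lambda=0$. Otherwise obtain $\lambda$ by calibration, with $h=h_s$ and
$$a_i=Z\big\{(\hat v^TZ)^pD^h_{p,j+1}-(u^TZ)(\hat v^TZ)D^h_{1,2}\big\},\qquad A_i=ZZ^TD^h_{1,1}.$$
6. Let $\hat T_{p,j}$ be the average of
$$(\hat v^TZ)^pD^{h_0}_{p,j}-(u^TZ)(\hat v^TZ)D^{h_0}_{1,1}-(\lambda^TZ)D^{h_0}_{1,0}.$$

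If a minimum in Step 2 or 3 is not attained, use any feasible point. Steps 4–6 are run for each $(p,j)$ in (2.1), and $a_i,A_i$ are evaluated at the $i$th observation of the fold. With $\bar j=j\vee1$, take $\varsigma^2=Ch^{-2\bar j-1}$ in Step 4 and $\varsigma^2=Ch^{-2\bar j-3}$ in Step 5. The radii and the constants $C$ are sufficiently large in terms of the constants in Section 3.1.

Finally, form $\hat t$ from the $\hat T_{p,j}$ as in (2.1), and set
$$\hat\delta=\delta_n\Xi(\hat t),\qquad\hat\mu=K_{1,\ell}\hat T_{1,\ell}.$$
We truncate $\hat\mu$ to $[-C_0,C_0]$, where $C_0$ is the bound on $|\mu^*|$ from Section S1.1.

**Remark 1.** Steps 1–3 are combinatorial. They can be replaced by any pilots of sparsity $O(s)$ and $O(s')$ that satisfy Lemma S2. Steps 4–6 take $O(nd)$ operations, because each $A_i$ has rank at most one.

## 3 Theory

### 3.1 Assumptions

Fix positive constants $L$ and $\kappa$, and integers $s,s'\ge1$.

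**Assumption 1.** $\|f(\cdot\mid y,z)\|_{C^m}\le L$ for all $y$ and $z$.

**Assumption 2.** $E\exp\{(x^TZ)^2/L^2\}\le2$ for every unit vector $x$.

**Assumption 3.** $R(\beta)-R(\beta^*)\ge\kappa\min(\|\beta-\beta^*\|^2,1)$ for all $\beta$.

**Assumption 4.** $\|\beta^*\|_0\le s$, $\|\omega^*\|_0\le s'$, $|\mu^*|\ge\kappa$ and $\sigma^{*2}\ge\kappa$.

Let $\mathcal P=\mathcal P(r,s,s')$ be the class of distributions satisfying these assumptions. Assumption 3 implies $H^*\succeq2\kappa I_d$.

Our conditions and those of FDNZ are not nested. They use coordinatewise bounds on $Z$ and assume rates for the pilots, whereas we use Assumptions 2 and 3 and construct the pilots. We need no condition on $\|v^*\|_1$. The lower bound on $|\mu^*|$ gives $\delta^*\asymp\delta_n$, a property their analysis also uses. Their definition of smoothness adds a Hölder exponent $\zeta$ to an integer order, which corresponds to replacing $r$ by $r+\zeta$ here.

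### 3.2 Theoretical Results

The first lemma reduces bandwidth selection to estimation of the coefficients, for both the upper and the lower bound.

**Lemma 1.** *For all large $n$ and all $P\in\mathcal P$, we have $\delta^*/\delta_n\in I$, and the following hold.*

*(a) For every $t$, $\ |\Xi(t)-\delta^*/\delta_n|\le C(\|t-t^*\|+\delta_n^r+n^{-1})$.*

*(b) Suppose $P,P'\in\mathcal P$ have coefficients $T^*_{1,\ell}$ of the same sign that differ by $\Delta\ge0$ in absolute value, and that every other $T^*_{p,j}$ in (2.1) differs by at most $\Delta'$. Then*
$$|\delta^*(P)-\delta^*(P')|/\delta_n\ge c\Delta-C(\Delta'+\delta_n^r+n^{-1}).$$

The second lemma is the guarantee for calibration. It requires no sparsity.

**Lemma 2.** *Let the dimension be at most $d$. Suppose that $x^TAx\ge\kappa\|x\|^2$ for all $x$, that $\|a\|\le\kappa\rho$, and that $E(a_i-A_ix)_l^2\le\varsigma^2$ for all $l$ and all $\|x\|\le\rho$. Then $\|\bar u\|\le\rho$, and with probability at least $1-4/d$,*
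$$\|a-A\bar u\|_\infty\le5\varsigma\sqrt{\log d/N}.$$

We now state the upper bound.

**Theorem 1.** *There are constants $c_0,C,n_0>0$ such that, if $d\ge n\ge n_0$ and $(s\vee s')\log d\le c_0n$, then*
$$\sup_{P\in\mathcal P}E\Big|\frac{\hat\delta}{\delta^*}-1\Big|+\sup_{P\in\mathcal P}E|\hat\mu-\mu^*|\le C\psi_n .$$
*The constants can be chosen uniformly for $r$ in a compact subset of $(0,\infty)$.*

For the lower bound, fix a smooth even function $\phi$ with $0\le\phi\le1$ and $\int\phi=3$, equal to one on $[-1,1]$ and to zero outside $[-2,2]$. Let $\mathcal P_0$ consist of the members of $\mathcal P$ with the following properties:

- $X$ has density $\phi/3$, and $Z$ is uniform on $\{-1,1\}^d$ and independent of $X$.
- $P(Y=1)=1/2$.
- $E(Y\mid X,Z)$ has the sign of $X-\beta^{*T}Z$.

This is the binary response model of Manski (1985) with a known design. On $\mathcal P_0$, the inverse probability weights used by FDNZ are equal.

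**Theorem 2.** *Let $w\equiv1$ and $\nu\in(0,1/2)$. Let $L$ be large enough and $\kappa$ small enough, in terms of $\ell$, $r$ and $K$. There are constants $c_0,c,n_0>0$ such that, if $d\ge n\ge n_0$, $s\vee s'\le d^\nu$ and $(s\vee s')\log d\le c_0n$, then*
$$\inf_{\check\delta}\sup_{P\in\mathcal P_0}E\Big|\frac{\check\delta}{\delta^*}-1\Big|\ge c\psi_n,\qquad\inf_{\check\mu}\sup_{P\in\mathcal P_0}E|\check\mu-\mu^*|\ge c\psi_n,$$
*where the infima are over all estimators.*

The high-dimensional terms arise from three mechanisms. First, a change of size $h_{s'}^{m-1}$ in $\omega^*$ can be aligned with a change of size $h_{s'}^r$ in the $\ell$th derivative of $g_1$. Neither is detectable, and their product moves $\mu^*$. This happens even when $\beta^*$ is known.

Second, a tilt of the threshold of size $h_s^m$ can be aligned with a change of size $h_s^{r-1}$ in the next derivative. Third, a feature of the density that is narrower than this tilt is averaged out when the direction of the tilt is unknown, which costs $(h_s^m)^r$. The last two mechanisms operate even when $\omega^*=0$ is known, and they exchange dominance at $r=1$.

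In particular, the bias estimate in Lemma S8 of FDNZ carries a fractional power of the error of $\hat\beta$. For $r\le1$, Theorem 2 shows that a term of this kind, with the error measured in the Euclidean norm, is unavoidable.

**Corollary 1.** *Take $w,L,\kappa,\nu$ as in Theorem 2, and consider sequences with $d\ge n$, $\log d=o(n)$ and $s\vee s'\le d^\nu$. For either target:*

*(a) the minimax risk over $\mathcal P$ tends to zero if and only if $(s\vee s')\log d=o(n)$;*

*(b) it is $O(n^{-r/(2m+1)})$ if and only if*
$$(s\vee s')\log d=O\big(n^{\frac{m-1}{m+r-1}}\big)\quad\text{and}\quad s\log d=O\big(n^{1-\frac1m}\big).$$

Both exponents in (b) exceed $1/2$. For $r\ge1$, the first condition implies the second.

**Remark 2.** Theorem 1 does not need $s\vee s'\le d^\nu$, but we do not claim that it is sharp without this restriction. Theorem 2 concerns the estimation of $\delta^*$ and $\mu^*$. It does not say that a valid test requires this accuracy.

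## 4 Bandwidth Selection with Unknown Smoothness and Sparsity

The selector of Section 2 uses $r$, $s$ and $s'$. For $r\ge1$, the critical exponent in Corollary 1(b) is
$$e(r)=\frac{\ell+r-1}{\ell+2r-1},$$
which decreases in $r$. The classes at the critical sparsity are therefore nested, up to the value of $L$. A one-parameter search in the manner of Lepski (1991) then handles all three unknowns.

**Theorem 3.** *Fix $\bar r>1$ and let $d\ge n$. There is a selector $\hat\delta_{\rm ad}$, which depends on $\bar r,L,\kappa$ but not on $r,s,s'$, with the following property. Uniformly over $r\in[1,\bar r]$, over $(s\vee s')\log d\le n^{e(r)}$ and over $P\in\mathcal P(r,s,s')$,*
$$P\Big(\Big|\frac{\hat\delta_{\rm ad}}{\delta^*}-1\Big|>C\,n^{-\frac r{2m+1}}\log\log n\Big)=O\Big(\frac1{\log n}\Big).$$

We do not establish simultaneous adaptation above the critical sparsity.

## References

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6, 1–8.

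Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45, 615–646.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48, 1148–1185.

Chen, X., Jing, W., Liu, W. and Zhang, Y. (2022). Distributed estimation and inference for semi-parametric binary response models. arXiv:2210.08393.

Feng, H., Duan, J., Ning, Y. and Zhao, J. (2024). Test of significance for high-dimensional thresholds with application to individualized minimal clinically important difference. *J. Amer. Statist. Assoc.* 119, 1396–1408. arXiv:2108.04306.

Feng, H., Ning, Y. and Zhao, J. (2022). Nonregular and minimax estimation of individualized thresholds in high dimension with binary responses. *Ann. Statist.* 50. arXiv:1905.10888.

Freund, Y. and Schapire, R. E. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. System Sci.* 55, 119–139.

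Hall, P. and Marron, J. S. (1991). Lower bounds for bandwidth selection in density estimation. *Probab. Theory Related Fields* 90, 149–173.

Hall, P., Sheather, S. J., Jones, M. C. and Marron, J. S. (1991). On optimal data-based bandwidth selection in kernel density estimation. *Biometrika* 78, 263–269.

Härdle, W., Hall, P. and Marron, J. S. (1992). Regression smoothing parameters that are not far from their optimum. *J. Amer. Statist. Assoc.* 87, 227–233.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15, 2869–2909.

Lepski, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 454–466.

Liang, L. and Tan, Z. (2025). Debiased prediction inference with non-sparse loadings in misspecified high-dimensional regression models. arXiv:2507.10944.

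Manski, C. F. (1985). Semiparametric analysis of discrete response: asymptotic properties of the maximum score estimator. *J. Econometrics* 27, 313–333.

Mukherjee, D., Banerjee, M. and Ritov, Y. (2021). Optimal linear discriminators for the discrete choice model in growing dimensions. *Ann. Statist.* 49. arXiv:1903.10063.

Ning, Y. and Liu, H. (2017). A general theory of hypothesis tests and confidence regions for sparse high dimensional models. *Ann. Statist.* 45, 158–195.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3, 1305–1321.

Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Ann. Statist.* 8, 1348–1360.

Xie, J. and Huang, D. (2026). Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360.

# Supplemental Material

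## S1 Proofs of Main Results

By Assumption 2 and Hölder's inequality, every fixed product of powers of unit linear forms in $Z$ has bounded absolute mean. Pointwise bounds on $g_p$ and its derivatives therefore give dimension-free bounds in the Euclidean and operator norms. We use this without further comment. For example, $\|H(\beta)\|\le C$ and, since $m>2$, $\|H(\beta)-H(\beta')\|\le C\|\beta-\beta'\|$.

The vector $v^*$ minimizes $v^TH^*v$ subject to $v_1=1$. Hence $2\kappa\|v^*\|^2\le H^*_{11}$, and $\|v^*\|\le C$.

### S1.1 Proof of Lemma 1

Let $F_p(x)=E[(v^{*T}Z)^pg_p(\beta^{*T}Z+x,Z)]$. Then $\|F_p\|_{C^m}\le C$, $F_p^{(j)}(0)=T^*_{p,j}$ and $F_1(0)=0$. In particular, $|\mu^*|$ and $\sigma^{*2}$ are at most a constant $C_0$. Taylor's formula gives
$$B(\delta)=\int K(x)F_1(x\delta)dx=\sum_{\ell\le j<m}K_{1,j}T^*_{1,j}\delta^j+O(\delta^m),$$
$$\delta V(\delta)=\int K(x)^2F_2(x\delta)dx=\sum_{0\le j<m}K_{2,j}T^*_{2,j}\delta^j+O(\delta^m).$$
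Applying it to $F_p'$ shows that both expansions can be differentiated once, with remainder $O(\delta^{m-1})$.

The function $\sigma^2/\tau+\mu^2\tau^{2\ell}$ is minimized at $\{\sigma^2/(2\ell\mu^2)\}^{1/(2\ell+1)}$. Choose $I$ to contain in its interior all these minimizers for $|\mu|,\sigma^2\in[\kappa/2,2C_0]$. Uniformly over $\mathcal P$ and over $\tau\delta_n\le1/\log n$,
$$\delta_n^{-2\ell}M(\tau\delta_n)=(\sigma^{*2}/\tau+\mu^{*2}\tau^{2\ell})\{1+o(1)\}.$$
Thus, for large $n$, $\tau^*=\delta^*/\delta_n$ lies in $I$ and $M'(\delta^*)=0$. The differentiated expansions then yield
$$|\partial_\tau Q(\tau^*,t^*)|\le C(\delta_n^r+n^{-1}).\tag{S1}$$

Let $\mathcal N$ be the set of $t$ for which $|K_{1,\ell}t_{1,\ell}|$ and $K_{2,0}t_{2,0}$ lie in $[\kappa/2,2C_0]$ and all other entries are at most $c_2$ in absolute value. It is a union of two boxes, one for each sign of $t_{1,\ell}$. If $c_2$ is small, then $c\le\partial_\tau^2Q\le C$ on $I\times\mathcal N$, the minimizer $\Xi(t)$ is interior, and
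$$\partial_{t_{1,\ell}}\partial_\tau Q=4\ell K_{1,\ell}^2t_{1,\ell}\tau^{2\ell-1}+O(c_2).$$
By the implicit function theorem, $\Xi$ has bounded gradient on each box. Its derivative in $t_{1,\ell}$ has constant sign on each box and is bounded away from zero.

For large $n$, the box containing $t^*$ also contains a ball of fixed radius around $t^*$. Strong convexity and (S1) give $|\tau^*-\Xi(t^*)|\le C(\delta_n^r+n^{-1})$. Part (a) follows from the gradient bound if $t$ is in this ball, and from the boundedness of $I$ otherwise. Part (b) follows by integrating $\nabla\Xi$ along the segment from $t^*(P)$ to $t^*(P')$. ∎

### S1.2 Proof of Lemma 2

The bound $\|\bar u\|\le\rho$ is immediate. Let $e_i=a-Au^{(i)}$, and let $E_i$ denote expectation given the first $i-1$ observations. The choice of $u^{(i)}$ gives
$$q_i^Te_i\le\|q_i\|(\|a\|-\kappa\rho)\le0 .$$
The weights are positive, so their sum $\Pi_i=\sum_{l,\pm}\pi^\pm_{i,l}$ satisfies
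$$E_i\Pi_i\le(1+\alpha^2\varsigma^2/2)\Pi_{i-1}+\alpha q_i^Te_i\le e^{\alpha^2\varsigma^2/2}\Pi_{i-1}.$$
Since $N\alpha^2\varsigma^2=\log d$, we obtain $E\Pi_N\le2d^{3/2}$.

Next, $\chi(x)\chi(-x)=1+x^4/4\ge1$. Hence
$$E_i\big[1/\chi\{\pm\alpha(a_i-A_iu^{(i)})_l\}\big]\le\exp(\mp\alpha e_{i,l}+\alpha^2\varsigma^2/2).$$
By iterated conditioning, the variable
$$\Pi'=\sum_{l,\pm}\exp\Big(\pm\alpha\sum_{i\le N}e_{i,l}\Big)\Big/\pi^\pm_{N,l}$$
also has mean at most $2d^{3/2}$. By Markov's inequality, $\Pi_N$ and $\Pi'$ are both at most $d^{5/2}$ with probability at least $1-4/d$. On this event,
$$\exp(\alpha N\|a-A\bar u\|_\infty)\le\Pi_N\Pi'\le d^5,$$
which is the claim. ∎

### S1.3 Proof of Theorem 1

Put $\bar h=h_{s\vee s'}$. By Lemma S2, outside an event of probability $O(1/d)$,
$$\|\hat\beta-\beta^*\|\lesssim h_s^m,\qquad\|\hat v-v^*\|\lesssim\bar h^{m-1}.\tag{S2}$$
Fix $(p,j)$. In each step, condition on the earlier folds and assume (S2).

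*The gradients.* By Lemma S1, the mean matrices in Steps 4 and 5 are within $C(h^{m-1}+h_s^m)$ of $H^*_{\gamma\gamma}$ and $H^*$, respectively. Their eigenvalues are therefore at least $\kappa$ when $c_0$ is small. The mean vectors have bounded norm, because only derivatives of order below $m$ occur. Lemma S1 also gives the second-moment bounds with the stated values of $\varsigma^2$. Thus Lemma 2 applies in both steps, and $\|u\|+\|\lambda\|\le C$.

In Step 4, the vector $a-Au_{-1}$ differs from $(\nabla_v\mathcal L(\hat\beta,\hat v))_{-1}$ by at most $Ch^{m-\bar j}$ in Euclidean norm. Using $\|x\|_{(k)}\le\sqrt k\|x\|_\infty$ and $s'\log d=nh_{s'}^{2m+1}$, we get
$$\|(\nabla_v\mathcal L(\hat\beta,\hat v))_{-1}\|_{(2s')}\lesssim\Big(\frac{s'\log d}{nh_{s'}^{2\bar j+1}}\Big)^{1/2}+h_{s'}^{m-\bar j}\lesssim\bar h^{m-\bar j}.\tag{S3}$$
If $j+1<m$, the same argument in Step 5 gives
$$\|\nabla_\beta\mathcal L(\hat\beta,\hat v)\|_{(2s)}\lesssim h_s^{m-\bar j-1}.\tag{S4}$$
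These bounds fail with probability $O(1/d)$.

*The nuisance error.* The function $\mathcal L$ is at most quadratic in $v$, with bounded Hessian. The vector $\hat v-v^*$ is $2s'$-sparse and has first entry zero. By (S2) and (S3),
$$|\mathcal L(\hat\beta,\hat v)-\mathcal L(\hat\beta,v^*)|\lesssim\bar h^{2m-\bar j-1}+\bar h^{2m-2}.$$
If $j+1<m$, then $\|\nabla_\beta\mathcal L(\hat\beta,v^*)-\nabla_\beta\mathcal L(\hat\beta,\hat v)\|\lesssim\bar h^{m-1}$. Taylor's formula, (S4) and the sparsity of $\hat\beta-\beta^*$ give
$$|\mathcal L(\hat\beta,v^*)-\mathcal L(\beta^*,v^*)|\lesssim h_s^m\big(h_s^{m-\bar j-1}+\bar h^{m-1}\big)+h_s^{m\min(2,m-\bar j)}.$$
If $j+1\ge m$, then $\bar j=j$ and $0<m-j\le1$. In that case Hölder continuity bounds the same difference by $Ch_s^{m(m-j)}$.

*The final average.* By Lemma S1, $\hat T_{p,j}$ estimates $\mathcal L(\hat\beta,\hat v)$ with conditional bias $O(h_0^{m-\bar j})$ and conditional variance $O(n^{-1}h_0^{-2\bar j-1})=O(h_0^{2m-2\bar j})$. Since $\bar j\ge1$, on the events above we have
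$$E\big(|\hat T_{p,j}-T^*_{p,j}|\ \big|\ \text{folds 1–5}\big)\lesssim h_0^{m-\bar j}+h_s^{m(m-\bar j)}+\bar h^{2m-\bar j-1}.\tag{S5}$$

For $j\le\ell$, the right side is at most $\psi_n$. For $j>\ell$, the scaling in (2.1) multiplies it by at most $\delta_n^{j-\ell}$. Because $\delta_n\le h_0\le\bar h$, the three resulting terms are at most $h_0^r$, $(\delta_n\vee h_s^m)^r$ and $\bar h^{m+r-1}$.

The conditional mean of $\|\hat t-t^*\|$ is therefore $O(\psi_n)$. This bounds the error of $\hat\mu$, and Lemma 1(a) bounds that of $\hat\delta$. Both losses are bounded, so the exceptional events contribute $O(1/d)=O(\psi_n)$. The Taylor constants and the number of coefficients stay bounded when $r$ ranges over a compact subset of $(0,\infty)$, which gives the uniformity. ∎

### S1.4 Proof of Theorem 2

**Step 1: the distributions.** The law of $(X,Z)$ is fixed, so we need only specify $\eta(x,z)=E(Y\mid X=x,Z=z)$. Then $g_1=\phi\eta/3$ and $g_2=\phi/3$.

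Let $\Gamma$ be a smooth, odd, nondecreasing function with bounded derivatives, such that $|\Gamma|\le1/2$ and $\Gamma(x)=x/12$ on $[-5,5]$. Fix $c_1>0$ so that the derivative of $c_1x^\ell\phi(x)$ is at most $1/4$ in absolute value.

For an odd integer $k$ and a set $S\subset\{2,\dots,d\}$ of size $k$, put
$$W=k^{-1/2}\sum_{l\in S}z_l,\qquad\xi=\operatorname{sign}(W),\qquad h=h_k.$$
Let $a>0$ be a small constant. Define
$$\tilde x=x-\epsilon W\phi\Big(\frac{x-\epsilon W}{h(1+|W|)}\Big),\qquad U(x)=ab^m\Psi(x/b)\phi(x/b),$$
$$\eta_S(x,z)=\Gamma\big\{\tilde x+c_1z_1\tilde x^\ell\phi(\tilde x)+U(\tilde x)\big\},$$
where $\epsilon$, $b$ and $\Psi$ are given by the table. In Case B, $k$ is the largest odd integer not exceeding $s'$. In Cases C and D, it is the largest odd integer not exceeding $s$.

| Case | $\epsilon$ | $b$ | $\Psi(x)$ | Order of the gap $\Delta$ |
|---|---|---|---|---|
| A | $0$ | $h_0$ | $z_1x^\ell$ | $h_0^r$ |
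| B | $0$ | $h$ | $\xi(z_1x+x^\ell)$ | $h_{s'}^{m+r-1}$ |
| C ($r>1$) | $ah^m$ | $h$ | $z_1\xi x^{\ell+1}$ | $h_s^{m+r-1}$ |
| D ($r\le1$) | $ah^m$ | $a\epsilon$ | $z_1x^\ell$ | $h_s^{mr}$ |

Let $P_S$ be the resulting law, and let $\eta_0=\Gamma\{x+c_1z_1x^\ell\phi(x)\}$. We compare $P_S$ with a law $\bar P$ whose regression function is denoted by $\bar\eta$. In Case A nothing depends on $S$, and we take $\bar\eta=\eta_0$. In the other cases, $\bar\eta(x,z_1)$ is the average of $\eta_S$ over $W$, which does not depend on $S$.

We choose $a$ small first, then $c_0$ small, so that $h$ is small, and finally $n_0$ large.

**Step 2: smoothness and growth of the risk.** For $i\ge1$ we have $|\partial_x^i(\tilde x-x)|\le C_iah^{m-i}$, and for $i\ge0$ we have $|U^{(i)}|\le C_iab^{m-i}$. Both bounds are uniform in $z$. Interpolation between consecutive derivatives and the chain rule give $\|\eta_S(\cdot,z)\|_{C^m}\le C$, and the same holds for $\bar\eta$. Since
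$$f(x\mid y,z)=\frac{\phi(x)\{1+y\eta(x,z)\}}{6P(Y=y\mid Z=z)},\qquad P(Y=y\mid Z=z)\ge\tfrac14,$$
Assumption 1 holds. Assumption 2 holds for independent signs. As $\ell$ is even, every regression function above satisfies $\eta(-x,-z)=-\eta(x,z)$, so $P(Y=1)=1/2$.

For small $a$, the maps $x\mapsto\tilde x$ and $x\mapsto x+c_1z_1x^\ell\phi(x)+U(x)$ have slopes in $[1/2,3/2]$. Hence $\eta_S$ is nondecreasing in $x$ and vanishes at $x=\epsilon W$, where its slope is positive. Its slope is at least $1/48$ on $[-1,1]$ whenever $|\epsilon W|\le1$. It follows that $\beta^*=\epsilon k^{-1/2}1_S$ and
$$R(\beta)-R(\beta^*)=E\int_{\beta^{*T}Z}^{\beta^TZ}g_1(x,Z)dx\ge cE\big[\min\{|(\beta-\beta^*)^TZ|,1\}^2\,1\{|\epsilon W|\le\tfrac12\}\big].$$
The Paley–Zygmund inequality gives $P(|x^TZ|\ge\|x\|/2)\ge3/16$ for every vector $x$, while $P(|\epsilon W|>1/2)\le4\epsilon^2\le1/16$. This proves Assumption 3 for $P_S$.

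In Cases A and B we have $\bar\eta=\eta_0$. For Case B, this uses $E\xi=0$ and the linearity of $\Gamma$ on $[-5,5]$. The preceding argument then applies to $\bar P$, with $\beta^*=0$.

In Cases C and D, let $\mathcal E=\{|\epsilon W|\le h/2\}$. Since $EW^4\le3$ and $m>2$,
$$P(\mathcal E^c)\le48(\epsilon/h)^4\le C\epsilon^2 .$$
On $\mathcal E$, for $|x|\le h/2$, we have $\tilde x=x-\epsilon W$ and $|\tilde x|\le h$. There the function $g_1$ of $P_S$ is given by
$$36\,g_1(x,z)=\tilde x+c_1z_1\tilde x^\ell+U(\tilde x).\tag{S6}$$
In these two cases $|U(x)|\le Cx^2$, and $E[W1_{\mathcal E}]=0$. Thus $|\bar\eta(0,z_1)|\le C\epsilon^2$.

The function $\bar\eta$ is nondecreasing, has slope at least $c$ on $[-1,1]$, and is odd in $(x,z_1)$. It therefore changes sign at $x=\theta z_1$ for some $|\theta|\le C\epsilon^2\le h/2$. So $\bar P$ has the 1-sparse threshold vector $(\theta,0,\dots,0)^T$, and Assumption 3 follows as before.

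**Step 3: the coefficients.** Let $\Delta$ and $\Delta'$ be as in Lemma 1(b), for the pair $P_S,\bar P$. Under $\eta_0$ we have $\omega^*=0$, $T^*_{1,\ell}=c_1\ell!/36$ and $T^*_{2,0}=1/3$, and the other coefficients in (2.1) vanish.

*Case A.* The Hessian is unchanged, $\Delta=a\ell!h_0^r/36$ and $\Delta'=0$.

*Case B.* Near $x=0$,
$$36\,g_1=x+c_1z_1x^\ell+a\xi(h^{m-1}z_1x+h^rx^\ell).$$
Let $\bar w=E|W|$, which is bounded away from zero. Then $36H^*_{\gamma\gamma}$ is the identity, and $\omega^*=\varrho k^{-1/2}1_S$ with $\varrho=a\bar wh^{m-1}$. Thus $\omega^*$ is $s'$-sparse, $v^{*T}Z=Z_1-\varrho W$, and
$$36\,T^*_{1,\ell}=\ell!\,(c_1-a^2\bar w^2h^{m+r-1}),\qquad T^*_{2,0}=(1+\varrho^2)/3 .$$
The other coefficients vanish. Hence $\Delta\asymp h^{m+r-1}$ and $\Delta'\lesssim h^{2m-2}\lesssim h\Delta$.

*Cases C and D.* Under $P_S$, the weight in the Hessian is $g_1'(\epsilon W,z)=\phi(\epsilon W)/36$, which does not involve $z_1$. Under $\bar P$, the weight depends only on $z_1$. So $\omega^*=0$ under both laws. Their coefficients $T^*_{2,j}$ differ by $O(\epsilon^2)$, because $\phi$ is constant on $[-1,1]$.

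All derivatives of $g_1$ of order below $m$ are bounded, so (S6) gives, for $\ell\le j<m$,
$$36\,T^*_{1,j}=c_1\ell!\,1\{j=\ell\}+E\big[1_{\mathcal E}Z_1U^{(j)}(x_*)\big]+O(\epsilon^2).\tag{S7}$$
Here $x_*=0$ for $P_S$, and $x_*=\theta Z_1-\epsilon W$ for $\bar P$.

In Case C, $U(x)=az_1\xi h^{r-1}x^{\ell+1}$ for $|x|\le h$, and $E[\xi1_{\mathcal E}]=0$. The expectation in (S7) therefore vanishes except when $j=\ell$ and the law is $\bar P$. In that case it equals
$$-a(\ell+1)!\,h^{r-1}\epsilon\,E[|W|1_{\mathcal E}].$$
Hence $\Delta\asymp h^{m+r-1}$ and $\Delta'\lesssim h^{2m}\lesssim h\Delta$.

In Case D, only $j=\ell$ occurs in (S7). Under $P_S$ the expectation is $a\ell!b^rP(\mathcal E)$. Under $\bar P$ its absolute value is at most
$$Cab^rP(|\epsilon W|\le2b+|\theta|)\le Cab^rP(|W|\le Ca).$$
For odd $k$, the variable $W$ is supported on the odd multiples of $k^{-1/2}$, each with mass at most $k^{-1/2}$. Thus $P(|W|\le x)\le2x$ for all $x>0$, and the last display is at most $Ca^2b^r$, with $C$ independent of $a$. For small $a$ we obtain $\Delta\asymp h^{mr}$ and $\Delta'\lesssim h^{2m}\lesssim h\Delta$.

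In every case, $T^*_{1,\ell}$ is close to $c_1\ell!/36$ and $T^*_{2,0}$ is close to $1/3$. So Assumption 4 holds, and all the laws belong to $\mathcal P_0$.

**Step 4: indistinguishability.** In Case A, $E(\eta_S-\eta_0)^2\le Ca^2/n$. The $\chi^2$ divergence between the two $n$-fold product laws is then at most $e^{Ca^2}-1$.

In the other cases, put $\Lambda_S=\eta_S-\bar\eta$. Since $\bar\eta$ is the conditional mean of $\eta_S$ given $(X,Z_1)$,
$$E\Lambda_S^2\le E(\eta_S-\eta_0)^2\le C\epsilon^2hE[W^2(1+|W|)]+Ca^2b^{2m+1}\le Ca^2\,\frac{k\log d}n .$$
Given $(x,z_1)$, the function $\Lambda_S$ is symmetric in $(z_l)_{l\in S}$ and has mean zero. In its expansion in products of these signs, all products of $i$ distinct signs thus share one coefficient $f_i(x,z_1)$, and $f_0=0$. With $o=|S\cap S'|$,
$$0\le E(\Lambda_S\Lambda_{S'}\mid x,z_1)=\sum_{i\ge1}f_i^2\binom oi\le\frac ok\sum_{i\ge1}f_i^2\binom ki=\frac okE(\Lambda_S^2\mid x,z_1).$$
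Consequently,
$$\int\frac{dP_S\,dP_{S'}}{d\bar P}=1+E\frac{\Lambda_S\Lambda_{S'}}{1-\bar\eta^2}\le1+\frac{Ca^2o\log d}n .$$

Let $S$ and $S'$ be independent and uniform. The moment generating function of the hypergeometric variable $o$ is at most that of a Binomial$(k,k/(d-1))$ variable (Hoeffding, 1963, Theorem 4). Therefore
$$1+\chi^2\big(E_SP_S^{\otimes n},\bar P^{\otimes n}\big)\le E\,d^{Ca^2o}\le\exp\Big(\frac{k^2d^{Ca^2}}{d-1}\Big).$$
Since $k\le d^\nu$, the right side tends to one if $Ca^2<1-2\nu$. In all four cases, the total variation distance between the mixture and $\bar P^{\otimes n}$ is thus at most $1/2$ for small $a$ and large $n$.

**Step 5: conclusion.** We have $mr\ge m+r-1$ exactly when $r\ge1$. So one of the available cases has $\Delta\asymp\psi_n$, and we use that case. Step 3 shows that $\Delta'/\Delta$ is as small as we wish when $c_0$ is small. Also $\delta_n^r+n^{-1}=o(h_0^r)$. Lemma 1(b) now gives
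$$|\delta^*(P_S)-\delta^*(\bar P)|\ge c\psi_n\delta_n,\qquad|\mu^*(P_S)-\mu^*(\bar P)|=|K_{1,\ell}|\Delta\ge c\psi_n .$$
Neither target depends on $S$, and both bandwidths are of order $\delta_n$. Le Cam's two-hypothesis inequality, applied to $\bar P^{\otimes n}$ and the mixture, proves both bounds. ∎

### S1.5 Proofs of Corollary 1 and Theorem 3

*Corollary 1.* If $(s\vee s')\log d=o(n)$, Theorems 1 and 2 show that the minimax risk is of order $\psi_n$, which tends to zero. The conditions in (b) are equivalent to $h_{s\vee s'}^{m+r-1}\lesssim h_0^r$ and $h_s^{mr}\lesssim h_0^r$.

Otherwise, $(s\vee s')\log d\ge c'n$ along a subsequence, for some $c'\in(0,c_0]$. Cap $s$ and $s'$ at $\lfloor c'n/\log d\rfloor$, which tends to infinity. This shrinks the class, and Theorem 2 bounds the risk on the smaller class away from zero. The conditions in (a) and (b) both fail in this case, as required. ∎

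*Theorem 3.* For integers $i\ge0$, put
$$r_i=1+\frac i{\log n},\qquad k_i=\Big\lfloor\frac{n^{e(r_i)}}{\log d}\Big\rfloor,\qquad\psi^{(i)}=n^{-\frac{r_i}{2\ell+2r_i+1}}.$$
Keep the $O(\log n)$ indices with $r_i\le\bar r$ and $k_i\ge1$. Split the sample into $N=\lceil16\log\log n\rceil$ blocks of size $\lfloor n/N\rfloor$.

On each block, compute the selector for the parameters $(r_i,k_i,k_i)$ and the constant $2L$. Use the block size in the bandwidths $h_0,h_k$, but keep $\delta_n$ unchanged. Let $\hat\delta_i$ be the median over the blocks.

Let $i_0$ be the last index with $r_i\le r$. For $i\le i_0$ we have $k_i\ge s\vee s'$ and $\|f(\cdot\mid y,z)\|_{C^{\ell+r_i}}\le2L$. Thus the proof of Theorem 1 applies to each block. Since $r_i\ge1$, the middle term of (1.2) is dominated by the last. The other two exponents are below one, so the smaller sample costs at most a factor $CN$. Each block selector therefore has mean absolute error at most $C_1N\psi^{(i)}\delta_n$, for a constant $C_1$.

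Let $I_i$ be the closed interval with center $\hat\delta_i$ and radius $4C_1N\psi^{(i)}\delta_n$. By the inequalities of Markov and Hoeffding,
$$P(\delta^*\notin I_i)\le e^{-N/8}\le(\log n)^{-2}\qquad(i\le i_0).$$
Let $\hat i$ be the largest index for which $\bigcap_{i\le\hat i}I_i$ is nonempty, and let $\hat\delta_{\rm ad}$ be the midpoint of this intersection. With probability $1-O(1/\log n)$, we have $\hat i\ge i_0$, and both $\hat\delta_{\rm ad}$ and $\delta^*$ lie in $I_{i_0}$. Finally, $r-r_{i_0}\le1/\log n$ implies $\psi^{(i_0)}\le Cn^{-r/(2m+1)}$. ∎

### S1.6 Proofs of additional technical lemmas

**Lemma S1.** *For fixed $\beta$, $0<h\le1$, $0\le j<m$ and $q\ge1$,*
$$\big|E\{D^h_{p,j}(\beta)\mid Z\}-g_p^{(j)}(\beta^TZ,Z)\big|\le Ch^{m-j},\qquad E\{|D^h_{p,j}(\beta)|^q\mid Z\}\le C^qh^{1-q(j+1)}.$$

*Proof.* After $j$ integrations by parts, the conditional mean equals $\int J(x)g_p^{(j)}(\beta^TZ+hx,Z)dx$. Taylor's formula and the vanishing moments of $J$ give the first bound. For the second, $|D^h_{p,j}|\le Ch^{-j-1}$, and this variable is nonzero with conditional probability at most $Ch$. ∎

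The rate for $\hat\beta$ in the next lemma is that of Feng, Ning and Zhao (2022). Smoothed Newton steps for this problem appear in Chen et al. (2022). We include a proof because our assumptions differ from theirs.

**Lemma S2.** *Under the conditions of Theorem 1, with probability $1-O(1/d)$,*
$$\|\hat\beta-\beta^*\|\le Ch_s^m,\qquad\|\hat v-v^*\|\le C(h_{s'}^{m-1}+h_s^m).$$

*Proof.* For a fixed support of size $s$, the threshold rules form a class of VC dimension at most $s+1$. The expected uniform deviation of the empirical risk over this class is $O(\sqrt{s/n})$. McDiarmid's inequality and a union bound over supports bound the deviation over all $s$-sparse vectors by $C\sqrt{s\log d/n}$, with probability $1-O(1/d)$. For small $c_0$, Assumption 3 then gives
$$\|\tilde\beta-\beta^*\|^2\le Ch_s^{m+1/2}.\tag{S8}$$

Now fix $\beta$, an integer $k\le s\vee s'$ and $h=h_k$. For unit vectors $x,x'$ and integers $q\ge2$, Lemma S1 and Assumption 2 give
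$$E|(x^TZ)D^h_{1,0}|^q\le q!\,C^qh^{1-q},\qquad E|(x^TZ)(x'^TZ)D^h_{1,1}|^q\le q!\,C^qh^{1-2q}.$$
Apply Bernstein's inequality at level $Ck\log d=Cnh^{2m+1}$, and take a union bound over $1/4$-nets of the unit spheres on all supports of size $\min(2k,d)$. Add the bias from Lemma S1. With probability $1-O(1/d)$, the averages $\hat G$ and $\hat H$ computed at $\beta$ satisfy
$$\|\hat G-\nabla R(\beta)\|_{(2k)}\le Ch^m,\qquad|x^T\{\hat H-H(\beta)\}x'|\le Ch^{m-1}\tag{S9}$$
for all $2k$-sparse unit vectors $x,x'$. We use (S9) conditionally on the earlier folds, with $k=s$ in Step 2 and $k=s'$ in Step 3. For small $c_0$, each estimated Hessian has quadratic form at least $\kappa$ on $2k$-sparse unit vectors, so the minima in these steps are attained.

Let $\mathcal Q$ be the quadratic objective in either step. Comparing its value at the minimizer with its value at the true vector shows that their distance is at most $2/\kappa$ times the $\|\cdot\|_{(2k)}$ norm of $\nabla\mathcal Q$ at the true vector. The gradient is taken in the free coordinates.

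In Step 2, this gradient is $\hat G+\hat H(\beta^*-\tilde\beta)$. By (S9), the identity $\nabla R(\beta^*)=0$ and the Lipschitz continuity of $H$, its $\|\cdot\|_{(2s)}$ norm is at most
$$C\big(h_s^m+h_s^{m-1}\|\tilde\beta-\beta^*\|+\|\tilde\beta-\beta^*\|^2\big).$$
This is $O(h_s^m)$ by (S8), since $m>2$.

In Step 3, the gradient is $\{(\check H-H^*)v^*\}_{-1}$. The vector $v^*$ is bounded and $2s'$-sparse, so the $\|\cdot\|_{(2s')}$ norm of this gradient is at most $C(h_{s'}^{m-1}+\|\hat\beta-\beta^*\|)$. Both claims follow. ∎
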